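# A Short Proof of the Elemental Curvature Bound for the Greedy Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a monotone non-decreasing set function with $f(\emptyset)=0$ and finite elemental curvature $\alpha$, to be maximized over a matroid of rank $K\ge1$. Wang, Moran, Wang and Pan proved that the greedy algorithm attains at least $\frac1{1+\mu}$ of the optimum, where $\mu=\alpha$ for $\alpha\le1$ and $\mu=\frac{\alpha^K(1-\alpha^K)}{K(1-\alpha)}$ for $\alpha>1$. We prove this theorem directly from the definitions, using one exchange per greedy step in the manner of Mestre and of Feldman and Izsak. The proof evaluates $f$ only on independent sets, and for $\alpha>1$ it replaces $\mu$ by the smaller number $\alpha^{K-1}$. We also give a short proof of the companion bound for uniform matroids.

**Keywords** greedy algorithm · elemental curvature · matroid · exchange argument

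**Mathematics Subject Classification (2020)** 90C27 · 05B35

## 1 Introduction

### 1.1 Background

Let $\mathcal M=(X,\mathcal I)$ be a matroid of rank $K\ge1$ on a finite set $X$, and let $f:2^X\to\mathbb R_+$ be monotone non-decreasing with $f(\emptyset)=0$. This paper concerns the performance of the greedy algorithm on the problem

$$\max_{S\in\mathcal I}f(S).\tag{1}$$

For submodular $f$, the algorithm attains at least $\frac12$ of the optimum (Fisher et al. 1978), and at least $1-\frac1e$ if the matroid is uniform (Nemhauser et al. 1978). Conforti and Cornuéjols (1984) refined both ratios in terms of the total curvature of $f$.

Wang et al. (2016) replaced submodularity by the assumption that adding one element to a set multiplies any marginal value by at most $\alpha$. The least such $\alpha$ is the *elemental curvature* of $f$. Their main theorem gives the ratio $\frac1{1+\mu}$, where

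$$\mu=\begin{cases}\alpha, & 0\le\alpha\le1,\\[4pt] \dfrac{\alpha^K(1-\alpha^K)}{K(1-\alpha)}, & \alpha>1.\end{cases}\tag{2}$$

Their proof estimates $f$ on the union of the greedy and optimal solutions. It first averages over a family of permutations, bounding the joint gain of $r$ elements by $\frac{1-\alpha^r}{r(1-\alpha)}$ times the sum of their separate gains. It then shows by differentiation that this coefficient is monotone in $r$. Finally, it matches the elements of the two solutions and compares each gain with that of the matched greedy step. We know of no other published proof of the theorem.

Related arguments exist under other hypotheses. Gatmiry and Gomez-Rodriguez (2018, Theorem 9) obtained the ratio $\frac1{1+C}$ when no enlargement of a set multiplies a marginal value by more than $C\ge1$. This statement does not imply the theorem of Wang et al., since the ratio never exceeds $\frac12$ and $C$ can be as large as $\alpha^{|X|-1}$. Their proof can, however, be adapted to give it. That route still orders the whole optimal solution against the greedy one, by a rank argument, and then expands $f$ on their union.

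The closest precedents for our method are due to Mestre (2006) and Feldman and Izsak (2014). For additive weights, Mestre bounded the amount by which one greedy step lowers the value of the best extension of the current solution. Feldman and Izsak used a similar sequence of hybrid solutions for functions of bounded supermodular degree. For $\alpha=1$, our proof is essentially theirs, specialized to a submodular function and one matroid.

### 1.2 Main Contributions

Our observation is that elemental curvature fits this exchange method directly. The $i$th greedy choice displaces at most one element from the best extension of the earlier choices. Only $K-i$ other elements of that extension lie outside the earlier choices, so the loss is at most $\alpha^{K-i}$ times the gain of the step.

Adding these losses proves the theorem of Wang et al. under its original hypotheses (Theorem 1). We never estimate the joint gain of several elements, so the permutation average and the analysis of its coefficient are not needed. Nor do we match the two solutions in advance or form their union. The resulting ratio is $\frac1{1+\lambda}\ge\frac1{1+\mu}$, where

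$$\lambda=\begin{cases}\alpha, & 0\le\alpha\le1,\\ \alpha^{K-1}, & \alpha>1.\end{cases}\tag{3}$$

Section 3 removes the averaging from the proof for uniform matroids as well. Section 4 shows that, for $\alpha>1$ and $K\ge2$, the ratio $\frac1{1+\lambda}$ is within a factor $K$ of the true worst case of the algorithm.

### 1.3 Preliminaries

**Marginal values.** We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. For $j\notin S$, put $f_j(S)=f(S+j)-f(S)$. This is non-negative by monotonicity.

**Elemental curvature.** The elemental curvature of $f$, assumed finite throughout, is the least $\alpha\ge0$ such that

$$f_j(S+l)\le\alpha f_j(S)\qquad\text{for all } S\subseteq X \text{ and distinct } j,l\in X\setminus S.\tag{4}$$

Submodular functions are those with $\alpha\le1$. Our proofs work for any $\alpha\ge0$ satisfying (4). If $S\subseteq T$ and $j\notin T$, then adding the elements of $T\setminus S$ one at a time and applying (4) to each gives

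$$f_j(T)\le\alpha^{|T\setminus S|}f_j(S),\tag{5}$$

with the convention $0^0=1$.

**Matroids.** A matroid on $X$ is given by a non-empty family $\mathcal I\subseteq2^X$ of *independent* sets, closed under taking subsets, with the *augmentation property*: if $A,B\in\mathcal I$ and $|A|<|B|$, then $A+j\in\mathcal I$ for some $j\in B\setminus A$. The maximal independent sets are called *bases*. By augmentation they have a common size $K$, the *rank*.

**Uniform matroid.** In the uniform matroid of rank $k\le|X|$, the independent sets are all sets with at most $k$ elements.

## 2 The Bound $1/(1+\mu)$

The greedy algorithm starts from $G_0=\emptyset$. For $i=1,\dots,K$, it chooses $g_i$ to maximize $f_j(G_{i-1})$ among the elements $j\notin G_{i-1}$ with $G_{i-1}+j\in\mathcal I$, and sets $G_i=G_{i-1}+g_i$. Ties are broken arbitrarily, and the output is $G=G_K$. The gains $\rho_i=f(G_i)-f(G_{i-1})$ are non-negative and sum to $f(G)$. We denote an optimal solution of (1) by $O$.

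**Theorem 1** *Let $(X,\mathcal I)$ be a matroid of rank $K\ge1$, and let $f:2^X\to\mathbb R_+$ be monotone non-decreasing, with $f(\emptyset)=0$ and elemental curvature $\alpha<\infty$. Then, with $\mu$ and $\lambda$ as in (2) and (3),*

$$f(G)\ \ge\ \frac{f(O)}{1+\lambda}\ \ge\ \frac{f(O)}{1+\mu}.$$

*Proof* Let $v_i$ be the largest value of $f$ on a base containing $G_i$. Then $v_0=f(O)$ by monotonicity, and $v_{K-1}=f(G)$ because the last greedy step selects a best base containing $G_{K-1}$.

Fix $1\le i\le K-1$ and a base $B\supseteq G_{i-1}$ with $f(B)=v_{i-1}$. There is an element $b\in B\setminus G_{i-1}$ such that $B-b+g_i$ is a base. Indeed, if $g_i\in B$, take $b=g_i$. Otherwise, augment $G_i$ from $B$ until it has $K$ elements, and let $b$ be the one element of $B$ left out.

The base $B-b+g_i$ contains both $G_i$ and $B-b$, so $v_i\ge f(B-b)$. Hence

$$v_{i-1}-v_i\ \le\ f_b(B-b)\ \le\ \alpha^{K-i}f_b(G_{i-1})\ \le\ \alpha^{K-i}\rho_i.\tag{6}$$

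The second inequality is (5). The third is the greedy rule, which applies because $G_{i-1}+b\subseteq B$ is independent. Summing (6) over $i$ gives

$$f(O)-f(G)\ \le\ \sum_{i=1}^{K-1}\alpha^{K-i}\rho_i\ \le\ \lambda f(G).$$

Finally, $\mu=\lambda$ if $\alpha\le1$, and $\mu=\alpha^K\cdot\frac{1+\alpha+\cdots+\alpha^{K-1}}{K}\ge\alpha^K>\lambda$ if $\alpha>1$. ∎

Since $\lambda\le1$ when $\alpha\le1$, the classical bound follows.

**Corollary 1** (Fisher et al. 1978) *If the function $f$ in Theorem 1 is submodular, then $f(G)\ge\frac12f(O)$.*

**Remark 1** The proof evaluates $f$ only on independent sets; in particular, the application of (5) involves only subsets of $B$. Theorem 1 therefore remains true if $f$ is defined and monotone only on $\mathcal I$, with $f(\emptyset)=0$, and (4) is required only when $S+j+l\in\mathcal I$. Liu et al. (2017) studied the corresponding issue for bounds based on total curvature.

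## 3 The Bound $1-\left(\frac{\alpha+\cdots+\alpha^{k-1}}{1+\alpha+\cdots+\alpha^{k-1}}\right)^k$

In a uniform matroid every unchosen element is available at every step, so the greedy gain bounds all current marginal values at once. The familiar recursion for the distance to the optimum, which goes back to Nemhauser et al. (1978), then needs only (5).

**Theorem 2** (Wang et al. 2016) *Let $f$ be as in Theorem 1, and let the matroid be uniform of rank $k\ge1$. Then*

$$f(G)\ \ge\ \left[1-\left(\frac{\alpha+\cdots+\alpha^{k-1}}{1+\alpha+\cdots+\alpha^{k-1}}\right)^k\right]f(O).$$

*Proof* Put $\sigma=1+\alpha+\cdots+\alpha^{k-1}\ge1$ and $\delta_i=f(O)-f(G_i)$. Fix $1\le i\le k$ and write $O\setminus G_{i-1}=\{o_1,\dots,o_r\}$, where $r\le k$. Monotonicity, (5) and the greedy rule give

$$\delta_{i-1}\le\sum_{t=1}^r f_{o_t}\big(G_{i-1}\cup\{o_1,\dots,o_{t-1}\}\big)\le\sum_{t=1}^r\alpha^{t-1}f_{o_t}(G_{i-1})\le\sigma\rho_i.$$

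Thus $\delta_i=\delta_{i-1}-\rho_i\le(1-\frac1\sigma)\delta_{i-1}$. Since $\delta_0=f(O)$, we obtain $\delta_k\le\left(\frac{\sigma-1}{\sigma}\right)^kf(O)$, which is the assertion. ∎

**Corollary 2** (Nemhauser et al. 1978) *If the function $f$ in Theorem 2 is submodular, then $f(G)\ge(1-\frac1e)f(O)$.*

*Proof* Here $1\le\sigma\le k$, so $(1-\frac1\sigma)^k\le(1-\frac1k)^k\le\frac1e$. ∎

## 4 Application examples

The first example compares the two constants in Theorem 1. The second limits how far $\lambda$ could be reduced.

**Example 1** In the weapon target assignment problem, target $n$ destroys the asset at which it is aimed with probability $\pi_n<1$ unless it is stopped. Weapon $m$ stops target $n$ with probability $p_{nm}$. Wang et al. (2016, Example 2) show that maximizing the increase in the expected value of the surviving assets is an instance of (1). The rank is the number of weapons, and (4) holds with

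$$\alpha=\max_{n,m}\frac{1-\pi_n(1-p_{nm})}{1-\pi_n}.$$

With four weapons and all probabilities equal to $\frac12$, we have $K=4$ and $\alpha=\frac32$. The guarantee then rises from $\frac1{1+\mu}\approx0.089$ to $\frac1{1+\lambda}=\frac8{35}\approx0.229$.

**Example 2** Let $\alpha>1$ and $K\ge2$. Take the uniform matroid of rank $K$ on the union of two disjoint $K$-element sets $P$ and $Q$, and define

$$f(S)=|S\cap P|+\frac{\alpha^{|S\cap Q|}-1}{\alpha-1}.$$

The marginal value $f_j(S)$ is $1$ for $j\in P\setminus S$ and $\alpha^{|S\cap Q|}$ for $j\in Q\setminus S$. Hence $f$ is monotone and has elemental curvature $\alpha$. As long as $S\subseteq P$, all marginal values equal $1$, so the greedy algorithm may return $G=P$. In that case

$$\frac{f(G)}{f(O)}\le\frac{f(P)}{f(Q)}=\frac{K}{1+\alpha+\cdots+\alpha^{K-1}}\le\frac{K}{1+\lambda}.$$

Thus, for $\alpha>1$ and $K\ge2$, the worst-case ratio of the greedy algorithm lies between $\frac1{1+\lambda}$ and $\frac K{1+\lambda}$.

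## 5 Conclusions

The matroid bound of Wang et al. follows by summing the single estimate (6), which compares the loss caused by a greedy step with its gain. The argument treats all finite values of $\alpha$ together and stays within the independent sets. For fixed $\alpha>1$ it lowers the constant from order $\alpha^{2K}/K$ to $\alpha^{K-1}$, which has the correct exponential rate in $K$.

## References

Conforti M, Cornuéjols G (1984) Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. Discrete Applied Mathematics 7(3):251–274

Feldman M, Izsak R (2014) Constrained monotone function maximization and the supermodular degree. arXiv:1407.6328

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions – II. Mathematical Programming Study 8:73–87

Gatmiry K, Gomez-Rodriguez M (2018) Non-submodular function maximization subject to a matroid constraint, with applications. arXiv:1811.07863

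Liu Y, Chong EKP, Pezeshki A (2017) Improved bounds for the greedy strategy in optimization problems with curvature. arXiv:1705.04195

Mestre J (2006) Greedy in approximation algorithms. In: Proc. of the 14th European Symposium on Algorithms, pp 528–539

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions – I. Mathematical Programming 14(1):265–294

Wang Z, Moran B, Wang X, Pan Q (2016) Approximation for maximizing monotone non-decreasing set functions with a greedy method. Journal of Combinatorial Optimization 31(1):29–43
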